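# The Window Skeleton of $d$ Autocorrelated Time Series with Memoryless Hidden Confounders Takes $\Theta_d(\tau^{d-1})$ Conditional Independence Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many conditional independence (CI) tests are needed to screen the lagged causes of $d$ time series with maximum lag $\tau$ when some common causes are hidden. The task is to find the window skeleton, the lagged pairs that no finite conditioning set separates. We assume exact tests, causal stationarity and no contemporaneous links. Each observed series depends on its own previous value, and the hidden series are exogenous and memoryless. For every fixed $d\ge2$, we prove that $\Theta(\tau^{d-1})$ tests are necessary and sufficient. For a fixed positive number of hidden series, the answer is $\tau^{d-1}$ up to a factor $2^{O(d)}$, uniformly in $d$ and $\tau\ge3$. The lower bound holds for randomized algorithms and needs only one hidden series, acting on each observed series at no more than two lags. If observed series may lack memory, four of them already require $2^{\Omega(\tau)}$ tests.

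## 1 Introduction

Constraint-based discovery in time series is efficient when the right conditioning set can be constructed without a search. CDiT [Xia *et al.*, 2025] constructs it from minimum lags. It finds a minimum trek lag for each pair of series separately, and then conditions on each series up to that lag. This takes $O(d^2\tau)$ tests, and the authors conjecture that the quadratic dependence on $d$ is optimal. Without hidden series, a worst-case bound follows by counting: there are $2^{d(d-1)\tau}$ window graphs, and each test returns one bit.

The authors leave latent confounders to future work, noting that these call for additional tests. We ask how many. Sets described by one minimum lag per series turn out to suffice, provided that every observed series has memory. However, the lags can no longer be found one at a time. In the worst case, any algorithm has to search through their combinations.

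Our **theoretical contributions** are as follows. The first two assume A1–A5 of Section 4: exact tests, stationarity, lags in $[1,\tau]$, observed series with memory, and at most $m$ exogenous memoryless hidden series. Put $\mu=\min(m,d-1)$.

1. A deterministic algorithm finds the window skeleton with at most $3d^4((\mu+2)\tau+1)^{d-1}$ tests (Theorem 1). It needs no sparsity assumption. It looks back only $(\mu+2)\tau$ steps, yet finds every candidate cause that any finite set can separate.
2. For $m\ge1$, $d\ge2$ and $\tau\ge3$, every algorithm needs at least $(\tau-2)(\tau-1)^{d-2}/6$ tests (Theorem 2). Thus the exponent $d-1$ is exact.
3. If observed series may lack memory, at least $2^{(d-3)(\tau-2)}/6$ tests are needed for $d\ge4$ and $\tau\ge3$, with one hidden series (Theorem 3).

## 2 Preliminaries

**Definition 1.** *(Full-time graph).* The full-time graph $\mathcal G$ has observed vertices $X^p_s$ ($1\le p\le d$) and hidden vertices $H^j_s$ ($1\le j\le m$), for $s\in\mathbb Z$. The lag of an edge is the time of its head minus the time of its tail. The sets $\mathrm{Pa},\mathrm{Ch},\mathrm{An},\mathrm{De}$ of parents, children, ancestors and descendants contain observed vertices only. Both $\mathrm{An}(F)$ and $\mathrm{De}(F)$ include $F$.

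**Definition 2.** *(CI test).* A test names disjoint finite sets $U,V,Z$ of observed vertices, with $U,V$ nonempty. It reports whether $Z$ d-separates $U$ from $V$ in $\mathcal G$, written $U\perp V\mid Z$.

Our algorithm uses only single vertices as $U$ and $V$. Our lower bounds allow sets of any finite size, placed at any times.

**Definition 3.** *(Window skeleton).* Fix a time $t$. The *candidates* of a target $y=X^q_t$ are the vertices $X^p_{t-v}$ with $p\ne q$ and $1\le v\le\tau$. A candidate $x$ is *separable* if $x\perp y\mid Z$ for some finite observed set $Z$. The window skeleton consists of the pairs $(x,y)$ in which $x$ is an inseparable candidate of $y$.

The skeleton contains every direct causal link between different series. Without hidden series it contains nothing else. With them it may also contain confounded pairs, which no single test can rule out.

**The challenge of hidden multiple lags.** Suppose that $X^p_{t-v}$ is a parent of $y$, while $X^p_{t-v+1}$ shares a hidden parent with $y$. If we stop conditioning on $X^p$ too early, a causal path stays open. If we stop too late, we open a collider. Both errors produce the answer "dependent", and an error on one series masks the correct choices on all the others.

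## 3 Related Works

Minimum-lag conditioning goes back to SyPI [Mastakouri *et al.*, 2021], which was extended by [Fesanghary and Gopal, 2025]. SyPI allows hidden series and uses two tests per candidate series, but its necessary conditions require single-lag dependencies. Its authors observe that a hidden series acting on a target at several lags can prevent separation from the past. Our hard instances apply this effect to every series except the target. CDiT and PCMCI [Runge *et al.*, 2019] allow multiple lags but no hidden series.

tsFCI [Entner and Hoyer, 2010], SVAR-FCI [Malinsky and Spirtes, 2018], LPCMCI [Gerhardus and Runge, 2020] and TS-ICD [Rohekar *et al.*, 2023] allow both, in more general models than ours. They search over subsets of a fixed window, and there are exponentially many such subsets in $d\tau$. [Gerhardus *et al.*, 2023] compute finite marginals of a *known* infinite graph. We know of no earlier matching bounds on the number of tests for confounded time series with multiple lags.

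For static graphs with latent variables, [Claassen *et al.*, 2013] use polynomially many tests at bounded degree. [Akbari *et al.*, 2021] give nearly matching bounds that are exponential in a local size parameter. [Franquesa Monés *et al.*, 2026] treat static graphs without latent variables. Static lower bounds do not transfer directly, since time order is known here and stationarity repeats each edge at every time.

We use several standard ideas: moralization [Lauritzen *et al.*, 1990], separators made of ancestors [Tian *et al.*, 1998], and districts and their blankets [Richardson, 2003]. An adversary that always answers "dependent" is also standard; see [Korhonen *et al.*, 2024] for Markov networks.

## 4 Method

**General assumptions:**

A1. **Exact tests.** Tests report d-separation, as they do in the population under the Markov and faithfulness conditions.

A2. **Causal stationarity.** The graph is invariant under time shifts.

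A3. **Bounded positive lags.** Every edge has lag in $[1,\tau]$, and $\tau$ is known.

A4. **Observed memory.** Every observed series has the edge $X^p_{s-1}\to X^p_s$, and no self-edge of another lag.

A5. **Memoryless exogenous confounders.** Hidden vertices have no parents. A hidden series may act on an observed series at any set of lags in $[1,\tau]$.

Xia *et al.* make assumptions A1–A3 and forbid longer self-lags, but they do not require memory. Theorem 3 shows why we do. If no bound $m$ is known, take $\mu=d-1$.

**Terminology and notation:**

T1. An **ancestral set** is a set $A=\mathrm{An}(F)$ with $F$ finite. Its times are bounded above, so any infinite subset of it has arbitrarily early vertices.

T2. The **family** of $c\in A$ consists of $c$ and all its parents, observed or hidden. The **moral graph** $M(A)$ is the union of the cliques on these families.

T3. The **district** $D_A(u)$ consists of the vertices reachable from $u$ within $A$ by steps between vertices that share a hidden parent. It includes $u$. Put
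$$B_A(u)=D_A(u)\cup\mathrm{Pa}(D_A(u)),\qquad N_A(u)=\bigcup_{c\in\{u\}\cup(\mathrm{Ch}(u)\cap A)}B_A(c).$$

T4. The **shift** $\sigma$ moves every vertex one step into the past. By A2 and A4, it maps $A$ into $A$ and $M(A)$ into $M(A)$.

T5. Put $L=(\mu+2)\tau$. The **window** $W$ consists of the observed vertices at times $t-L,\dots,t-1$. For a fixed target $y=X^q_t$, put $z=X^q_{t-L}$.

T6. A **staircase** is a set $S\subseteq W$ that contains an initial segment, possibly empty, of each series in $W$, and all of $X^q\cap W$. It is specified by one minimum lag per other series, so there are $(L+1)^{d-1}$ staircases. Put $\hat S=\mathrm{An}(S\cup\{y\})$. We call $S$ **closed** if $\hat S\cap W=S$.

T7. For $x\in S$, the test $\mathrm{CI}(x,S)$ **succeeds** if $x\perp y\mid S\setminus\{x\}$.

We use the moralization criterion [Lauritzen *et al.*, 1990]: $a\perp b\mid Z$ if and only if $Z$ separates $a$ from $b$ in $M(\mathrm{An}(\{a,b\}\cup Z))$. It applies to our infinite graphs because a connection in either sense is witnessed by a finite subgraph.

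**Lemma 1.** *Let $x,w$ be distinct vertices of an ancestral set $A$. Then $w\in N_A(x)$ if and only if $M(A)$ has an $x$–$w$ path whose inner vertices are all hidden. In that case no observed set separates them in $M(A)$. Otherwise, every $Z$ with $N_A(x)\setminus\{x\}\subseteq Z\subseteq A\setminus\{x,w\}$ does. This lemma does not need A4.*

*Proof.* Each edge of $M(A)$ lies in a family. If two families contain the same hidden vertex, their owners are in the same district. So a path with hidden interior runs through the families of one district. Its first family belongs to $x$ or to a child of $x$, which gives $w\in N_A(x)$. Conversely, a chain of shared hidden parents supplies such a path.

For the last claim, the first observed vertex after $x$ on any path belongs to $N_A(x)\setminus\{x\}$. □

Memory and stationarity force a district to be either small or infinite.

**Lemma 2.** *Let $A$ be ancestral.*

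*(a) A finite district has at most one vertex on each series. Its times differ by at most $\mu(\tau-1)$.*

*(b) If $N_A(x)$ is infinite and $Z\not\ni x$ is a finite observed set, then for all large $j$ some path in $M(A)$ joins $x$ to $\sigma^jx$ and avoids $Z$.*

*Proof.* (a) Let $K$ be the district together with its hidden parents. It is a component of the graph formed by the edges from hidden vertices into $A$, and $\sigma$ maps this graph into itself. If $K$ contains both $u$ and $\sigma^ju$ with $j\geq1$, then $\sigma^jK$ is connected and meets $K$. Hence $\sigma^jK\subseteq K$, and $K$ is infinite.

A finite $K$ therefore has at most one vertex on each observed or hidden series. A path in $K$ between observed vertices then passes through at most $\mu$ hidden vertices. Two children of a hidden vertex differ in time by at most $\tau-1$.

(b) Choose $w\in N_A(x)\setminus\{x\}$ earlier than all of $Z$. By Lemma 1, there is an $x$–$w$ path $\pi$ with hidden interior. Follow $\pi$ to $w$, follow memory edges back to $\sigma^jw$, and return along $\sigma^j\pi$ to $\sigma^jx$. For large $j$ this walk avoids $Z$. □

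The next lemma shows that the window $W$ is long enough.

**Lemma 3.** *Let $x$ be a separable candidate of $y$, and let $A=\mathrm{An}(\{x,y\})$. Then $x\notin B_A(y)$, and $\mathrm{CI}(x,A\cap W)$ succeeds. If $x\in\mathrm{An}(y)$, then at least one of $N_A(x)$ and $B_A(y)$ is finite.*

*Proof.* The set $A\cap W$ is a staircase by A4. Since $y$ has no child in $A$, we have $N_A(y)=B_A(y)$.

Let a finite set $Z$ separate $x$ from $y$. It also separates them in $M(A)$, which is a subgraph of $M(\mathrm{An}(\{x,y\}\cup Z))$. Lemma 1 gives $x\notin B_A(y)$ and $y\notin N_A(x)$.

If $M(A)$ has no $x$–$y$ path, the test succeeds, and $x\notin\mathrm{An}(y)$. So suppose that there is such a path $\pi$. If both $N_A(x)$ and $N_A(y)$ were infinite, Lemma 2(b) and the path $\sigma^j\pi$ would connect
$$x,\quad \sigma^jx,\quad \sigma^jy,\quad y$$
outside $Z$ for large $j$. This is impossible, so one of the two sets is finite.

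By Lemma 2(a), all times in that set are at least $t-2\tau-\mu(\tau-1)\ge t-L$. Hence it lies in $(A\cap W)\cup\{y\}$. Lemma 1, applied at the corresponding endpoint, shows that the test succeeds. □

Trying every staircase for every candidate would now take $O_d(\tau^d)$ tests. The rest of this section saves the factor $\tau$ needed to meet the lower bound.

**Lemma 4.** *Let $S$ be a staircase.*

*(a) If $\mathrm{CI}(x,S)$ succeeds and $S'$ is a staircase with $S\subseteq S'\subseteq\hat S$, then $\mathrm{CI}(x,S')$ succeeds.*

*(b) If $\mathrm{CI}(z,S)$ succeeds, then $D_{\hat S}(y)$ is finite.*

*(c) If $S$ is closed and $D_{\hat S}(y)$ is finite, then $B_{\hat S}(y)\setminus\{y\}$ is exactly the set of $x\in S$ for which $\mathrm{CI}(x,S)$ fails. It does not contain $z$.*

*Proof.* (a) Both tests use the moral graph $M(\hat S)$, and the second conditions on more vertices.

(b) Suppose that the district is infinite. By Lemma 2(b), $y$ is joined outside $S$ to $\sigma^jy$ for some $j>L$. Memory edges then lead from $\sigma^jy$ to $z$ without meeting $S\setminus\{z\}$.

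(c) By Lemma 2(a), all times in $B_{\hat S}(y)$ are at least $t-\tau-\mu(\tau-1)>t-L$. Thus $B_{\hat S}(y)\setminus\{y\}\subseteq S\setminus\{z\}$. The target has no child in $\hat S$, so Lemma 1 gives the claim. □

When the target's district is infinite, separability is monotone along each series.

**Lemma 5.** *Let $A=\mathrm{An}(y)$, and suppose that $D_A(y)$ is infinite. If a candidate $x\in A$ is separable, then $\mathrm{CI}(x',A\cap W)$ succeeds for $x'=x$ and for every later $x'\in A$ on the same series.*

*Proof.* By Lemma 3, $N_A(x)$ is finite. Write $x=\sigma^jx'$. The map $\sigma^j$ sends children of $x'$ in $A$ to children of $x$ in $A$, and sends districts into districts. Thus $\sigma^jN_A(x')\subseteq N_A(x)$, so $N_A(x')$ is finite.

Since $y$ has no child in $A$, the relation $y\in N_A(x')$ would imply $D_A(y)\subseteq N_A(x')$. Hence $y\notin N_A(x')$. As in Lemma 3, $N_A(x')\subseteq A\cap W$, and Lemma 1 applies. □

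When the district is finite, separability need not be monotone. We instead start from a closed staircase and shrink its district. The key point is that one coordinate of a better staircase can be read off from the failed tests.

For $B\subseteq W$, call a staircase **cut at $B$** if, for some series $X^r$ with $r\ne q$ that meets $B$, it contains exactly those vertices of $X^r\cap W$ that precede the latest vertex of $X^r\cap B$. At most $(d-1)(L+1)^{d-2}$ staircases are cut at $B$.

**Lemma 6.** *Let $S$ be closed, let $D=D_{\hat S}(y)$ be finite, and put $B=B_{\hat S}(y)\setminus\{y\}$. Suppose that $B\cap\mathrm{An}(y)$ contains a separable candidate. Then $\mathrm{CI}(x,S')$ succeeds for some staircase $S'\subseteq S$ cut at $B$ and some $x\in B\cap S'$.*

*Proof.* List $D\setminus\mathrm{An}(y)$ as $u_1,\dots,u_k$, from latest to earliest, breaking ties arbitrarily. For $0\le j\le k$, put
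$$S_j=S\setminus\mathrm{De}(\{u_1,\dots,u_j\}),\qquad D_j=D_{\hat S_j}(y),\qquad B_j=B_{\hat S_j}(y).$$
No ancestor of $y$ is removed, and ancestors of retained vertices are retained. So each $S_j$ is a closed staircase containing $\mathrm{An}(y)\cap W$. Moreover,
$$D_j\subseteq D\setminus\{u_1,\dots,u_j\}.$$
In particular, $D_k\subseteq\mathrm{An}(y)$, and hence $D_k=D_{\mathrm{An}(y)}(y)$. By Lemma 3, the separable candidate lies in $(B\cap S_k)\setminus B_k$.

Let $j$ be the least index for which $(B\cap S_j)\setminus B_j$ contains a vertex $x$. Then $j\ge1$, and $\mathrm{CI}(x,S_j)$ succeeds by Lemma 4(c). It remains to show that $S_j$ is cut at $B$.

Let $X^r$ be the series of $u_j$. Lemma 2(a) gives $r\ne q$. The vertices of $X^r\cap W$ before $u_j$ lie in $S$ and are earlier than all of $u_1,\dots,u_j$. They are therefore exactly the vertices of $X^r$ in $S_j$.

Suppose that some $w\in B$ is later than $u_j$ on $X^r$. By Lemma 2(a), $w\notin D$, so $w$ has a child in $D$. Every such child is a descendant of $u_j$, and so is not an ancestor of $y$. It is therefore some $u_i$ with $i<j$. Take the largest $i$ for which $u_i$ is a child of $w$.

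The vertex $w$ is earlier than $u_1,\dots,u_i$, so $w\in S_i$. It is not in $D_i$ and has no child in $D_i$, so $w\notin B_i$. This contradicts the minimality of $j$. Thus $u_j$ is the latest vertex of $B$ on $X^r$. □

## 5 Algorithm

We need one subroutine. Suppose that $\mathrm{CI}(x,S')$ succeeds and that $S\supseteq S'$ is closed. The routine $\mathrm{Close}(x,S',S)$ repeatedly adds to $S'$ one vertex of $S$ such that the result is a staircase on which the test for $x$ still succeeds. It stops when there is no such vertex.

The output is closed. Otherwise the first missing vertex of some series would belong to $\hat S'\cap W\subseteq S$, and Lemma 4(a) would allow it to be added. There are at most $(d-1)L$ additions and at most $d-1$ choices at each stage. So the routine uses at most $d^2L$ tests. Note that $W$ itself is closed.

**Algorithm 1** Staircase search, run for each target $y=X^q_t$

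```
    Phase 1
 1: S0 ← none
 2: for each staircase S do
 3:     if CI(z,S) succeeds then S0 ← S
 4:     for each series p ≠ q do
 5:         while S contains an unrefuted candidate on series p,
                  and CI(x,S) succeeds for the latest such x, do
 6:             refute x
    Phase 2 (only if S0 ≠ none)
 7: S ← Close(z,S0,W)
 8: repeat
 9:     B ← {x in S : CI(x,S) fails}; refute the candidates in S \ B
10:     look for a staircase S' ⊆ S cut at B, and x in B ∩ S',
            such that CI(x,S') succeeds
11:     if one is found then S ← Close(x,S',S)
12: until none is found
    Output
13: return the unrefuted candidates
```

**Theorem 1.** *Under A1–A5, for $d\ge2$ and $\tau\ge1$, Algorithm 1 returns the window skeleton using at most*
$$3d^4\big((\mu+2)\tau+1\big)^{d-1}$$
*tests in total.*

*Proof.* We first check Phase 2. After Line 7, $S$ is closed, and its district is finite by Lemma 4(b). By Lemma 4(c), Line 9 computes $B_{\hat S}(y)\setminus\{y\}$.

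Line 11 produces a closed subset of $S$, whose district is contained in the old one. The vertex $x$ belonged to the old set $B$ but does not belong to the new one, so the district is strictly smaller. A finite district has at most $d$ vertices. Hence there are at most $d$ rounds.

A candidate is refuted only after a successful test, so no inseparable candidate is refuted. Now let $x$ be separable.

**Case 1.** Suppose that $x\notin\mathrm{An}(y)$. Then $x$ is the latest vertex of its series in $S=\mathrm{An}(\{x,y\})\cap W$. When Phase 1 reaches this staircase, it tests $x$ unless $x$ is already refuted. The test succeeds by Lemma 3.

**Case 2.** Suppose that $x\in\mathrm{An}(y)$ and $D_{\mathrm{An}(y)}(y)$ is infinite. When Phase 1 reaches $S=\mathrm{An}(y)\cap W$, Lemma 5 shows that the loop in Line 5 continues until $x$ is refuted.

**Case 3.** Suppose that $x\in\mathrm{An}(y)$ and $D_{\mathrm{An}(y)}(y)$ is finite. The staircase $\mathrm{An}(y)\cap W$ is closed and passes Line 3 by Lemma 4(c). So Phase 2 runs. Its final staircase is closed and therefore contains $x$. By Lemma 6, the final set $B$ does not contain $x$, so Line 9 refutes it.

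To count tests, put $K=(L+1)^{d-1}$ and fix a target. Phase 1 makes $K$ tests in Line 3. Line 5 has at most $(d-1)K$ failures and at most $(d-1)\tau$ successes. Line 7 costs at most $d^2L$. Each round of Phase 2 costs at most
$$dL+(d-1)(L+1)^{d-2}\,dL+d^2L.$$
The sum is at most $(2d^3+d^2+2d)K\le3d^3K$. There are $d$ targets. □

**Discussion.** Like CDiT, the algorithm conditions on each series up to one minimum lag. Unlike CDiT, it enumerates these lags jointly. Its conditioning sets contain up to $dL$ variables, and the theorem makes no claim about their reliability in finite samples.

## 6 Performance Evaluation

Our evaluation is theoretical: we compare Algorithm 1 with every other constraint-based algorithm. Throughout this section an algorithm may be adaptive and randomized. It must be correct with probability at least $2/3$ on each input, and its cost is its worst-case number of tests.

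**Lemma 7.** *Let $(\mathcal G^0_\theta,\mathcal G^1_\theta)$, for $\theta\in\Theta$, be pairs of graphs whose two members have different window skeletons. Suppose that for all observed vertices $a,b$ and finite sets $Z$, there are at most two values of $\theta$ for which $a\perp b\mid Z$ holds in either member. Then finding the skeleton on these graphs takes at least $|\Theta|/6$ tests.*

*Proof.* A statement $U\perp V\mid Z$ implies $a\perp b\mid Z$ for any fixed $a\in U$ and $b\in V$. So the hypothesis extends to tests of sets.

Fix the random choices of an algorithm of cost $Q$, and answer its first $Q$ tests with "dependent". These answers are correct for both members of all but at most $2Q$ pairs. On each such pair the algorithm gives the same output twice, and so errs at least once.

Its success probability on a uniformly random graph of the family is thus at most $1/2+Q/|\Theta|$. Averaging over the random choices gives $Q\ge|\Theta|/6$. □

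### 6.1 Series with Memory

**Theorem 2.** *Under A1–A5, for $d\ge2$, $\tau\ge3$ and $m\ge1$, finding the window skeleton takes at least*
$$\frac{(\tau-2)(\tau-1)^{d-2}}6$$
*tests. This holds with one hidden series that acts on each observed series at no more than two lags, and with no feedback between different series.*

*Proof.* Write $Y=X^d$, and let $H$ be the hidden series. Choose integers $\theta_1\in[2,\tau-1]$ and $\theta_i\in[2,\tau]$ for $1<i<d$. Besides the memory edges, $\mathcal G^0_\theta$ has the following edges:

- $H$ acts on every observed series at lag $\tau$;
- for $i<d$, $H$ also acts on $X^i$ at lag $\tau-\theta_i+1$;
- for $i<d$, $X^i$ acts on $Y$ at lag $\theta_i$.

The graph $\mathcal G^1_\theta$ has the additional edge $X^1\to Y$ at lag $\tau$.

Put $\eta_s=H_{s-\tau}$. The hidden parent of $Y_s$ is $\eta_s$. The hidden parents of $X^i_s$, for $i<d$, are $\eta_s$ and $\eta_{s+\theta_i-1}$.

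*The skeletons differ.* In $\mathcal G^0_\theta$, the latest ancestor of $Y_t$ on $X^i$ is $X^i_{t-\theta_i}$. The children of $\eta_t$ are the observed vertices at time $t$ and the vertices $X^i_{t-\theta_i+1}$. Thus the district of $Y_t$ in $\mathrm{An}(Y_t)$ is $\{Y_t\}$. By Lemma 1, $\mathrm{Pa}(Y_t)$ separates $Y_t$ from its ancestor $X^1_{t-\tau}$. In $\mathcal G^1_\theta$, this vertex is a direct cause of $Y_t$.

*Every independence determines $\theta$.* Suppose that $a\perp b\mid Z$ in either graph. We claim that one of $a,b$ is a vertex $Y_s$ such that
$$\text{for every }i<d,\text{ the latest vertex of }Z\text{ on }X^i\text{ is }X^i_{s-\theta_i}.\tag{1}$$

Let $A=\mathrm{An}(\{a,b\}\cup Z)$. Call a vertex of $M(A)$ *deep* if paths avoiding $Z$ join it to arbitrarily early hidden vertices. For all sufficiently early $s$, the time-$s$ vertex on the series of $a$ lies in $A\setminus Z$. It is adjacent both to $\eta_s$ and to its own predecessor. Hence any two deep vertices are connected outside $Z$, and one of $a,b$ is not deep.

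If $X^i_s\in A$ with $i<d$, then all earlier vertices of $X^i$ are in $A$. Their families provide the infinite hidden path
$$\eta_{s+\theta_i-1},\ \eta_s,\ \eta_{s-(\theta_i-1)},\ \eta_{s-2(\theta_i-1)},\ \dots$$
So both hidden parents of $X^i_s$ are deep, and $X^i_s$ is deep unless it is in $Z$. The endpoint that is not deep must therefore be some $Y_s$.

If $X^i_{s-\theta_i}\notin Z$, this vertex is a deep neighbour of $Y_s$. If $Z$ contains a later vertex of $X^i$, then $X^i_{s-\theta_i+1}\in A$. Its hidden parent $\eta_s$ is then a deep neighbour of $Y_s$. Both are impossible, which proves (1).

Given $Z$ and $s$, condition (1) determines $\theta$. A test has two endpoints, so Lemma 7 applies with $|\Theta|=(\tau-2)(\tau-1)^{d-2}$. □

By (1), every test that involves only two series returns "dependent" on these graphs when $d\ge3$. This includes all the tests in the first phase of CDiT.

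**Corollary 1.** *Under A1–A5, for fixed $d\ge2$ and any $m\ge1$, the optimal number of tests is $\Theta(\tau^{d-1})$, with constants depending only on $d$. For fixed $m\ge1$, it is within a factor $2^{O(d)}$ of $\tau^{d-1}$ for all $d\ge2$ and $\tau\ge3$.*

*Proof.* Combine Theorems 1 and 2, using $\mu\le d-1$ for the first statement and $\mu\le m$ for the second. □

### 6.2 Series without Memory

**Theorem 3.** *Assume A1–A3 and A5, but allow observed series to have no self-edge. For $d\ge4$ and $\tau\ge3$, finding the window skeleton takes at least $2^{(d-3)(\tau-2)}/6$ tests. Again one hidden series, acting on each observed series at no more than two lags, suffices.*

*Proof.* Name the observed series $P,F,Y,V^1,\dots,V^{d-3}$. For each set $E\subseteq\{1,\dots,d-3\}\times\{1,\dots,\tau-2\}$, define $\mathcal G^0_E$ as follows:

- $H$ acts on every observed series at lag $\tau$, on $P$ also at lag $\tau-1$, and on $F$ also at lag $1$;
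- $P$ acts at lag $1$ on every observed series other than $Y$, including itself;
- for $(i,u)\in E$, $V^i$ acts on $Y$ at lag $u$;
- for each remaining pair $(i,u)$, $F$ acts on $V^i$ at lag $\tau-1-u$.

The graph $\mathcal G^1_E$ also has $P\to Y$ at lag $\tau$. Put $\eta_s=H_{s-\tau}$.

The children of $\eta_t$ before time $t$ are $P_{t-1}$ and $F_{t-\tau+1}$. In $\mathcal G^0_E$, the ancestors of $\{Y_t,P_{t-\tau}\}$ on $P$ have times at most $t-2$. Those on $F$ have times $t-\tau+1+u'-u$, where $(i,u)\in E$ and $(i,u')\notin E$, so $u\ne u'$. Hence the district of $Y_t$ in this ancestral set is $\{Y_t\}$. By Lemma 1, $P_{t-\tau}$ is separable in $\mathcal G^0_E$, whereas it is a direct cause in $\mathcal G^1_E$.

Now suppose that $a\perp b\mid Z$ in either graph, and define $A$ and deep vertices as before. Let $w\in A$ be a vertex at time $s$ that is not on $Y$. Then $P_{s-1},P_{s-2},\dots$ belong to $A$, and their families give the hidden path $\eta_s,\eta_{s-1},\dots$. So all hidden parents of $w$ are deep, and $w$ is deep unless it is in $Z$.

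If no such $w$ exists, then $A$ is finite and no vertex is deep. Otherwise this hidden path connects all deep vertices outside $Z$. In either case, some endpoint is a vertex $Y_s$ that is not deep.

For $(i,u)\in E$, the parent $V^i_{s-u}$ of $Y_s$ must then be in $Z$. For $(i,u)\notin E$, it must be outside $Z$: otherwise its parent $F_{s-\tau+1}$ would be in $A$, making $\eta_s$ deep. Thus $Z$ and $s$ determine $E$, and Lemma 7 applies. □

In both constructions, the two graphs of a pair differ in one direct cause. When that edge is absent, a set within the last $\tau$ time steps separates its endpoints. The lower bounds therefore also apply to methods that must keep all direct causes but need only remove candidates separable within that shorter window.

## 7 Conclusion

For a fixed number $d$ of series with memory, exogenous memoryless confounders raise the number of tests needed for the window skeleton from $\Theta(\tau)$ to $\Theta(\tau^{d-1})$. One confounder with two lags per series is enough, so the quadratic guarantee of CDiT cannot be extended to this setting. Without memory, no bound polynomial in $\tau$ is possible even for four series.

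Our bounds differ by $2^{O(d)}$ for a fixed number of hidden series, and by $d^{O(d)}$ in general. The upper bound does not cover contemporaneous links, hidden series with parents or memory, or the orientation of the remaining pairs.

## References

[Akbari *et al.*, 2021] S. Akbari, E. Mokhtarian, A. Ghassami, and N. Kiyavash. Recursive causal structure learning in the presence of latent variables and selection bias. *NeurIPS*, 2021.

[Claassen *et al.*, 2013] T. Claassen, J. Mooij, and T. Heskes. Learning sparse causal models is not NP-hard. *UAI*, 2013.

[Entner and Hoyer, 2010] D. Entner and P. Hoyer. On causal discovery from time series data using FCI. *PGM*, 2010.

[Fesanghary and Gopal, 2025] M. Fesanghary and A. Gopal. Efficient causal discovery for autoregressive time series. arXiv:2507.07898, 2025.

[Franquesa Monés *et al.*, 2026] M. Franquesa Monés, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

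[Gerhardus and Runge, 2020] A. Gerhardus and J. Runge. High-recall causal discovery for autocorrelated time series with latent confounders. *NeurIPS*, 2020.

[Gerhardus *et al.*, 2023] A. Gerhardus, J. Wahl, S. Faltenbacher, U. Ninad, and J. Runge. Projecting infinite time series graphs to finite marginal graphs using number theory. arXiv:2310.05526, 2023.

[Korhonen *et al.*, 2024] T. Korhonen, F. Fomin, and P. Parviainen. Structural perspective on constraint-based learning of Markov networks. *AISTATS*, 2024.

[Lauritzen *et al.*, 1990] S. Lauritzen, A. Dawid, B. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20:491–505, 1990.

[Malinsky and Spirtes, 2018] D. Malinsky and P. Spirtes. Causal structure learning from multivariate time series in settings with unmeasured confounding. *KDD Workshop on Causal Discovery*, 2018.

[Mastakouri *et al.*, 2021] A. Mastakouri, B. Schölkopf, and D. Janzing. Necessary and sufficient conditions for causal feature selection in time series with latent common causes. *ICML*, 2021.

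[Richardson, 2003] T. Richardson. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*, 30:145–157, 2003.

[Rohekar *et al.*, 2023] R. Rohekar, S. Nisimov, Y. Gurwicz, and G. Novik. From temporal to contemporaneous iterative causal discovery in the presence of latent confounders. arXiv:2306.00624, 2023.

[Runge *et al.*, 2019] J. Runge, P. Nowack, M. Kretschmer, S. Flaxman, and D. Sejdinovic. Detecting and quantifying causal associations in large nonlinear time series datasets. *Science Advances*, 5(11), 2019.

[Tian *et al.*, 1998] J. Tian, A. Paz, and J. Pearl. Finding minimal d-separators. Technical Report R-254, UCLA, 1998.

[Xia *et al.*, 2025] Y. Xia, Y. Ren, H. Cheng, H. Zhang, J. Guan, M. Xu, and S. Zhou. Efficient constraint-based window causal graph discovery in time series with multiple time lags. *IJCAI*, 2025.
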